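# A sharp rank threshold for the cost of measurement error in multi-response regression

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine when errors in the covariates change the minimax rate of multi-response regression. The coefficient matrix is $d_1\times d_2$, has rank $r\approx\alpha d_1$ and is in general position. The response noise has variance $\sigma^2$. Each covariate is observed through a known noisy channel, which may describe additive or multiplicative error, rounding, missingness, censoring, contamination or misclassification. Let $\rho$ be the average continuous mass in the conditional law of a covariate given its measurement. If $\alpha>\rho$, the minimax squared Frobenius error has the clean-data order $\sigma^2r(d_1+d_2)/n$. If $\alpha<\rho$, it has order $rd_1/n+\sigma^2rd_2/n$. The constants do not depend on $\sigma$, and the sample size need only be linear in the dimensions, up to a factor $\log(1/\sigma)$. For missing Gaussian covariates with unknown covariance, a polynomial-time algorithm attains the clean rate whenever $\alpha>\rho$.

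**Keywords:** errors-in-variables models; low-rank matrices; minimax rates; phase transition; information dimension

## 1. Introduction

Consider the multi-response regression model
$$Y=X\Theta^*+\epsilon,\tag{1}$$
where $X\in\mathbb R^{n\times d_1}$, the matrix $\Theta^*\in\mathbb R^{d_1\times d_2}$ has rank $r$, and the noise entries have variance $\sigma^2$. When $X$ is observed, $\Theta^*$ can be estimated with squared Frobenius error of order $\sigma^2r(d_1+d_2)/n$ [1]. Often only a corrupted version $Z$ of $X$ is available, and one wants to know how many additional samples this costs.

For a single response, the known upper and lower bounds contain a term that depends on the size of the coefficients and does not vanish with $\sigma$ [2–5]. Dang, Patil and Rinaldo [6] determine how fast additive errors must shrink for the clean prediction rate to survive. For several responses, estimators based on corrected moments are studied in [7,8]. Li and Wu [9] state a lower bound of order $r\max\{d_1,d_2\}/n$ for additive Gaussian errors and conclude that such errors call for no additional samples. They ask what happens for other covariate distributions and error mechanisms.

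The comparison in [9] treats $\sigma$ as a constant, so it cannot detect a cost that grows with the signal-to-noise ratio. We ask when the clean rate holds with constants independent of $\sigma$. The answer depends on the error mechanism through a single number $\rho$: the probability that a covariate is not an atom of its conditional law given its measurement. For well-conditioned matrices in general position with $r=\lceil\alpha d_1\rceil$, Theorem 1 gives
$$\text{minimax squared error}\ \asymp\ \frac{\sigma^2r(d_1+d_2)}n+\begin{cases}0,&\alpha>\rho,\\ rd_1/n,&\alpha<\rho.\end{cases}$$
The table lists some values of $\rho$. The covariates are Gaussian except in the last row.

| Error mechanism | $\rho$ |
|---|---|
| Additive Gaussian error, log-normal multiplicative error, rounding | $1$ |
| Entries missing with probability $\pi$ | $\pi$ |
| Entries below a detection limit with probability $\pi$ | $\pi$ |
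| Gaussian errors in an unmarked fraction $\pi$ of the entries | $\pi$ |
| Discrete covariates with any error satisfying (A1) below | $0$ |

The reason for the threshold is that the responses supply $r$ noisy linear equations for each row of $X$, while $Z$ leaves about $\rho d_1$ continuous unknowns in that row. For a *known* matrix, Wu and Verdú [10] proved that such a count governs stable recovery in compressed sensing, and we borrow their Lipschitz decoder. For an unknown matrix, nonrigorous replica calculations predict the condition $\alpha>\rho$ in dictionary learning and blind calibration [11,12]. Multiple responses are also known to help with finite-alphabet designs [13] and mismatched records [14]. A related count governs uniqueness in noiseless matrix completion [15].

These works do not give the rates above. Stable decoding leaves an error of order $\sigma$ per covariate, and regression on the decoded covariates may have a bias that does not decrease with $n$. Our main step, Lemma 4, constructs estimating equations whose noise is proportional to $\sigma$ and which separate any two candidate matrices that a simple pilot estimator does not already control. For the converse, we bound the Fisher information independently of $\sigma$, without an explicit likelihood.

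Section 2 describes the model and the parameter set. Section 3 contains the results and proofs, and Section 4 lists what remains open.

We write $d=d_1$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, $\|\cdot\|_F$ the Frobenius norm, and $\|v\|_{L^q}=(\mathbb E\|v\|^q)^{1/q}$. The singular values of $T$ are $\sigma_1(T)\ge\sigma_2(T)\ge\cdots$, and $T_M$ consists of the rows of $T$ indexed by $M$. The set of $d\times r$ matrices with orthonormal columns is $\mathbb V_{d,r}$. Positive constants $c,C,c_0,C_1,\dots$ depend only on the joint law of a covariate and its measurement and on the fixed parameters $\alpha,\beta,b$ below. They never depend on $n,d_1,d_2$ or $\sigma$. We assume throughout that $d$ exceeds a large constant.

## 2. Problem setup

Fix $\alpha\in(0,1)$ and let $r=\lceil\alpha d\rceil\le d_2$. We observe $(Z,Y)$, where $Y$ follows (1). The entries of $\epsilon$ are i.i.d. $N(0,\sigma^2)$ and independent of $(X,Z)$. The pairs $(X_{ij},Z_{ij})$ are i.i.d. copies of a pair $(\mathsf x,\mathsf z)$. Here $\mathsf z$ takes values in a Euclidean space and may include a flag for missingness. The law of the pair, $r$ and $\sigma$ are known. A single row of $(X,Z,Y)$ is written $(x,z,y)$. We assume the following.

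**(A1)** The variable $\mathsf x$ is sub-Gaussian with mean 0 and variance 1, and $\mathbb E[\mathsf x\mid\mathsf z]$ is not almost surely zero.

**(A2)** The conditional law of $\mathsf x$ given $\mathsf z$ is the sum of an atomic measure and a measure whose density $f(\cdot\mid\mathsf z)$ is continuous Lebesgue-almost everywhere. We put
$$\rho=\mathbb E\int f(t\mid\mathsf z)\,dt.$$

**(A3)** If $\rho<1$, then $\mathsf x$ is not almost surely constant on the event that it is an atom of its conditional law.

The number $\rho$ is the average Rényi information dimension of the conditional law; see [10]. We assume $\alpha\ne\rho$.

Suppose first that $\alpha>\rho$. Let $\Lambda(\mathsf z)$ be the list of atoms of conditional mass at least $1/L$, so that $|\Lambda(\mathsf z)|\le L$. With a small positive probability we replace this list by the empty set, using an independent coin that we regard as part of $\mathsf z$. Put $\mathsf m=\mathbf 1\{\mathsf x\notin\Lambda(\mathsf z)\}$. We fix $L$ so large, and the coin probability so small, that $p=\mathbb E\mathsf m\in(0,\alpha)$ and $\mathsf x$ is nonconstant on both $\{\mathsf m=0\}$ and $\{\mathsf m=1\}$. This is possible by (A3). Set $\beta=(p+\alpha)/2$ and
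$$\mathcal X(z)=\{x'\in\mathbb R^d:\ x'_j\notin\Lambda(z_j)\text{ for at most }\beta d\text{ indices }j\}.$$
If $\alpha<\rho$, set $\beta=(\alpha+\rho)/2$ instead.

For $0<b<1$, let $\mathbb T_b$ be the set of rank-$r$ matrices $\Theta$ whose nonzero singular values lie in $[b,1/b]$ and which satisfy (R1) and (R2) if $\alpha>\rho$, or (R3) if $\alpha<\rho$.

**(R1)** $\|\Theta^\top u\|\ge b\|u\|$ for every $u$ with at most $\beta d$ nonzero entries.

**(R2)** With probability at least $1-e^{-d/4}$ over $(x,z)$,
$$\|\Theta^\top(x'-x)\|\ge b\|x'-x\|\quad\text{for all }x'\in\mathcal X(z).\tag{2}$$

**(R3)** $\sigma_r(\Theta_M)\ge b$ whenever $|M|\ge\beta d$.

These conditions are unchanged when $\Theta\in\mathbb R^{d\times r}$ is replaced by $\Theta V^\top$ with $V\in\mathbb V_{d_2,r}$. They are also stable:
$$\Theta\in\mathbb T_b,\quad\operatorname{rank}\Theta'\le r,\quad\|\Theta'-\Theta\|\le b/2\quad\Longrightarrow\quad\Theta'\in\mathbb T_{b/2}.\tag{3}$$
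The parameter set of [9] consists of the matrices $(U\ \ 0)$ with $U\in\mathbb V_{d,r}$. Lemma 1 shows that, for small $b$, all but an exponentially small fraction of them belong to $\mathbb T_b$.

As in [9], we measure the loss in probability. Allowing randomized estimators, define
$$\mathcal M(\mathbb T_b)=\inf\Big\{t:\ \text{some }\hat\Theta(Z,Y)\text{ has }\sup_{\Theta^*\in\mathbb T_b}\mathbb P\big(\|\hat\Theta-\Theta^*\|_F^2>t\big)\le\tfrac14\Big\}.$$

## 3. Main results

We use three standard facts. For the first two see [16], and for the third see [17, Chapter 10].

**(F1)** Let $(a_i,a_i')$, $i\le n$, be independent pairs of vectors in $\mathbb R^k\times\mathbb R^{k'}$ with sub-Gaussian norms at most 1, and let $n\ge k+k'$. Then $\|n^{-1}\sum_i(a_ia_i'^\top-\mathbb Ea_ia_i'^\top)\|\le C\sqrt{(k+k')/n}$ with probability at least $1-2e^{-(k+k')}$.

**(F2)** If $a$ has independent centered coordinates of bounded sub-Gaussian norm, then $\|A^\top a\|_{L^4}\le C\|A\|_F$.

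**(F3)** A polynomial $a$ of degree at most $k$ in i.i.d. Bernoulli($p$) variables satisfies $\|a\|_{L^2}\le C_{k,p}\|a\|_{L^1}$.

Lemmas 1 and 2 concern the parameter set. Lemmas 3–5 build the estimator, and Lemma 6 supplies the converse.

**Lemma 1.** *There is a constant $b_0>0$ with the following property. If $U$ is uniform on $\mathbb V_{d,r}$, then with probability at least $1-4e^{-d/4}$ we have $UV^\top\in\mathbb T_{2b_0}$ for all $V\in\mathbb V_{d_2,r}$.*

**Proof.** Write $U=G(G^\top G)^{-1/2}$ with $G$ standard Gaussian. Then $\|G\|\le3\sqrt d$ except with probability $e^{-d/2}$. Let $\Gamma$ be an $l\times k$ standard Gaussian matrix with $k+cd\le l\le d$. For $t\in(0,1)$, a $t$-net of the sphere and the Gaussian small-ball bound give
$$\mathbb P\big(\sigma_k(\Gamma)\le t\sqrt d,\ \|\Gamma\|\le3\sqrt d\big)\le(3/t)^k(Ct)^l\le C^dt^{cd}.$$

For (R1), apply this to the restrictions of $G^\top$ to at most $2^d$ coordinate subspaces. For (R3), apply it to at most $2^d$ submatrices $G_M$. For (R2), fix $(x,z)$. The set $\mathcal X(z)-x$ lies in a union of at most $(L+1)^d$ subspaces of dimension at most $\beta d+1$, and we restrict $G^\top$ to each of them.

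For a small constant $t$, each of the three union bounds is at most $e^{-d/2}$. Take $2b_0=t/3$. This proves (R1) and (R3). It also shows that (2) fails with probability at most $2e^{-d/2}$ jointly over $G$ and $(x,z)$. Markov's inequality then gives (R2). □

For $T\in\mathbb R^{d\times r}$, let $Q_M$ be the orthogonal projector of $\mathbb R^r$ onto $\ker T_M$.

**Lemma 2.** *Let $T\in\mathbb R^{d\times r}$ satisfy (R1) and $\|T\|\le1/b$. If $M$ contains each index independently with a fixed probability $p<\beta$, then $\mathbb EQ_M\succeq cI_r$.*

**Proof.** Fix an integer $l$ with $p+p/l<\beta$. Let $M^0,M^l$ be independent copies of $M$, and give each index an independent uniform label in $\{1,\dots,l\}$. Let $M^i$ agree with $M^l$ at indices with label at most $i$, and with $M^0$ elsewhere. Each $M^i$ has the law of $M$. With probability at least $1-e^{-cd}$, every union $M^{i-1}\cup M^i$ has size at most $\beta d$.

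Fix a unit vector $v$ and put $q=\mathbb E\|Q_Mv\|^2$. If $|M^i|\le\beta d$, let $u^i$ be the vector supported on $M^i$ with $T^\top u^i=v-Q_{M^i}v$. Otherwise let $u^i=0$. Then $\|u^i\|\le1/b$. On the event above, (R1) gives
$$b\|u^i-u^{i-1}\|\le\|Q_{M^i}v\|+\|Q_{M^{i-1}}v\|.$$
Hence $\mathbb E\|u^0-u^l\|^2\le Cq+Ce^{-cd}$. On the other hand, $u^l$ vanishes outside $M^l$, which is independent of $u^0$. Therefore
$$\mathbb E\|u^0-u^l\|^2\ge(1-p)\mathbb E\|u^0\|^2\ge(1-p)b^2(1-q-e^{-cd}).$$
The two bounds imply $q\ge c$. □

By (A1), centering and rescaling $\operatorname{sign}\mathbb E[\mathsf x\mid\mathsf z]$ gives a bounded function $g$ with $\mathbb Eg(\mathsf z)=0$ and $\mathbb E[g(\mathsf z)\mathsf x]=1$. Scalar functions are applied entrywise.

**Lemma 3.** *Let $\Theta^*\in\mathbb T_b$, $\sigma\le1$ and $n\ge C(d+d_2)$. The following hold with probability at least $1-e^{-cd}$.*

*(a) The matrix $\hat V$ of the leading $r$ right singular vectors of $Y$ satisfies $\|\Theta^*-\Theta^*\hat V\hat V^\top\|\le C\sigma\sqrt{(d+d_2)/n}$.*

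*(b) If $d_2=r$, then $\tilde\Theta=g(Z)^\top Y/n$ satisfies $\|\tilde\Theta-\Theta^*\|\le C\sqrt{d/n}$.*

**Proof.** By (F1), $X^\top X/n\succeq I/2$, and $Y^\top Y/n-\sigma^2I$ is within $C\sigma\sqrt{(d+d_2)/n}$ of $\Theta^{*\top}(X^\top X/n)\Theta^*$ in operator norm. The latter matrix has the row space of $\Theta^*$, and its $r$th eigenvalue is at least $b^2/2$. The Davis–Kahan theorem gives (a). Part (b) follows from (F1), since $\mathbb E\tilde\Theta=\Theta^*$. □

In the next two lemmas, $\alpha>\rho$ and $d_2=r$. We fix a reference matrix $T\in\mathbb T_b$ and a scale $\tau$ with $e^{-c_0d}\le\sigma\le\tau\le1$, where $c_0$ is a small constant. For a constant $K\ge1$, put
$$\mathcal N=\{B:\|B-T\|_F\le\tau\sqrt d\},\qquad\mathcal A=\{A:\|A\|_F\le1,\ K\tau\sqrt d\,\|A\|\le1\}.$$
Both are sets of $d\times r$ matrices. We write $\mathbb E_B$ for expectation when the coefficient matrix is $B$.

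**Lemma 4.** *For $K$ large enough, there are a map $h(z,y)\in\mathbb R^d$ and a family $\mathcal R$ of at most $e^{Cd}$ maps $R(z,y)\in\mathbb R^r$, constructed from $T$ and $\tau$, with the following properties.*

*(a) For all $B\in\mathcal N$, $R\in\mathcal R$ and $A\in\mathcal A$,*
$$\mathbb E_B\|h\|^2\|R\|^2\le C\tau^2d^2,\qquad\mathbb E_B(h^\top AR)^2\le C\tau^2d.$$

*(b) Let $B,B'\in\mathcal N$ be distinct and put $\Delta=B'-B$. If $\Delta/\|\Delta\|_F\in\mathcal A$, then some $R\in\mathcal R$ satisfies*
$$\mathbb E_{B'}[h^\top\Delta R]-\mathbb E_B[h^\top\Delta R]\ge c\|\Delta\|_F^2.$$

**Proof.** The construction uses an integer $k$ and a number $\delta\in(0,1)$. We choose $k$, $\delta$ and $K$ at the end, in that order. Until then, dependence of constants on them is shown by subscripts.

*Step 1: a decoder.* Let $\mathcal D(z)$ consist of the points $x\in\mathcal X(z)$ that have $\|x\|\le2\sqrt d$ and satisfy (2) for $T$. By (R2) and Bernstein's inequality, $\mathbb P(x\notin\mathcal D(z))\le e^{-cd}$. The restriction of $T^\top$ to $\mathcal D(z)$ has a $(1/b)$-Lipschitz inverse.

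As in [10], extend this inverse to $\mathbb R^r$ by Kirszbraun's theorem, which preserves the Lipschitz constant. Adding rational points one at a time, always with the admissible value of least norm, makes the extension measurable in $z$. Compose it with the projection onto the ball of radius $2\sqrt d$, and call the result $\phi_z$.

Put $x^0=\phi_z(y)$ and $\xi=y-T^\top x$. Under any $B\in\mathcal N$, (F2) gives $\|\xi\|_{L^4}\le C\tau\sqrt d$. We have $\|x^0-x\|\le\|\xi\|/b$ if $x\in\mathcal D(z)$, and $\|x^0-x\|\le2\sqrt d+\|x\|$ always. Since $\tau\ge e^{-c_0d}$ with $c_0$ small,
$$\|x^0-x\|_{L^4}\le C\tau\sqrt d.\tag{4}$$

*Step 2: the map $h$.* The variables $\mathsf m$, $1-\mathsf m$, $\mathsf x\mathsf m$ and $\mathsf x(1-\mathsf m)$ are linearly independent in $L^2$. Bounded Lipschitz functions of $(\mathsf x,\mathsf z)$ form a dense subspace of $L^2$, so their inner products with these four variables take every value in $\mathbb R^4$. Hence some bounded Lipschitz $\psi$ satisfies
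$$\mathbb E[\psi(\mathsf x,\mathsf z)\mid\mathsf m]=0,\qquad\mathbb E[\mathsf x\,\psi(\mathsf x,\mathsf z)\mid\mathsf m]=1.$$
Define $h=\psi(x^0,z)$. For the analysis, put $H=\psi(x,z)$ and $M=\{j:x_j\notin\Lambda(z_j)\}$. Given $M$, the coordinates of $H$ are independent, bounded and centered. Moreover,
$$\mathbb E[xH^\top\mid M]=I_d,\qquad\|h-H\|_{L^4}\le C\tau\sqrt d.\tag{5}$$

*Step 3: the maps $R$.* For a finite set $\Lambda$ and $\kappa>0$, define a thresholding function $\eta_{\Lambda,\kappa}:\mathbb R\to\mathbb R$ as follows. It is the identity if $\Lambda$ is empty or has two points within distance $4\kappa$. Otherwise it equals $a$ on $[a-\kappa,a+\kappa]$ for each $a\in\Lambda$, is the identity at distance at least $2\kappa$ from $\Lambda$, and interpolates linearly in between. This function is 2-Lipschitz and moves each point by at most $\kappa$.

Given $\kappa^0,\dots,\kappa^k\in\{\tau,2\tau,\dots\}^d$, let $\eta^t$ apply $\eta_{\Lambda(z_j),\kappa_j^t}$ in coordinate $j$. Define
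$$R^t=y-T^\top\eta^t(x^t),\qquad x^{t+1}=\eta^t(x^t)+b^2TR^t,\qquad R=R^k.$$
Put $e^t=x^t-x$ and $N=I_d-b^2TT^\top$, so that $\|N\|\le1$. Then $e^{t+1}=N(\eta^t(x^t)-x)+b^2T\xi$. Consequently,
$$\|e^{t+1}\|\le\|e^t\|+\|\kappa^t\|+\|\xi\|,\qquad\|R\|\le\|\xi\|+(\|e^k\|+\|\kappa^k\|)/b.\tag{6}$$

Now fix $B,B'\in\mathcal N$. Couple the two models by using the same $x$, $z$ and response noise, and mark quantities under $B'$ by a prime. Successively for $t=0,\dots,k$, let $\kappa_j^t$ be the least positive multiple of $\tau$ with
$$\delta(\kappa_j^t)^2\ge\mathbb E\big[(e_j^t)^2+(e_j'^{\,t})^2\big].\tag{7}$$
This is well defined because $e^t$ and $e'^{\,t}$ involve only earlier thresholds. By (4), (6) and induction, $\|\kappa^t\|\le K_1\tau\sqrt d$ for all $t\le k$, where $K_1=C_{k,\delta}$ does not depend on $B,B'$.

Let $\mathcal R$ consist of the maps $R$ obtained from *all* threshold sequences that obey this norm bound. Each $\kappa^t/\tau$ is a vector of positive integers with sum at most $K_1d$, so $|\mathcal R|\le(eK_1)^{(k+1)d}$.

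By (6), $\|R\|_{L^4}\le C_{k,\delta}\tau\sqrt d$ for all $R\in\mathcal R$. Also $\|h\|\le C\sqrt d$, and (F2) and (5) give $\|A^\top h\|_{L^4}\le C$ for $A\in\mathcal A$. This proves (a). For (b), we use the thresholds (7).

*Step 4: an exact expansion.* Let $D$ be the coordinate projector onto $M$, and define $s^t$ by
$$\eta^t(x^t)-x=De^t+s^t.$$
Put $\bar R^t=\xi-T^\top De^t$ and $F=I_r-b^2T^\top DT$. Substitution gives
$$R^t=\bar R^t-T^\top s^t,\qquad\bar R^{t+1}=F\bar R^t-T^\top DNs^t.$$
Since $Q_M\bar R^0=Q_M\xi$, it follows that
$$R=Q_M\xi+(F^k-Q_M)\bar R^0-\sum_{t=0}^kP_ts^t,\tag{8}$$
where $P_t=F^{k-1-t}T^\top DN$ for $t<k$ and $P_k=T^\top$.

Each $P_t$ has norm at most $1/b$, and its entries are polynomials of degree at most $k$ in the indicators of $M$. We always have $\|F^k-Q_M\|\le1$. When $|M|\le\beta d$, (R1) improves this bound to $(1-b^4)^k$.

Put $v=\Delta^\top x=y'-y$ and $w=\Delta^\top H$. Both have $L^4$ norm at most $C\|\Delta\|_F$. All our maps are Lipschitz in $y$, with constants independent of the thresholds. Thus
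$$\|h'-h\|+\|\bar R'^{\,0}-\bar R^0\|\le C\|v\|,\qquad\|R'-R\|+\|s'^{\,t}-s^t\|\le C_k\|v\|.\tag{9}$$
We now estimate $\mathbb E[w^\top(R'-R)]$ using (8). For the first term, (5) and Lemma 2 give
$$\mathbb E[w^\top Q_Mv]=\mathbb E\operatorname{tr}(\Delta Q_M\Delta^\top)\ge c_1\|\Delta\|_F^2.\tag{10}$$
For the second, (9) and $\mathbb P(|M|>\beta d)\le e^{-cd}$ give
$$\mathbb E\big|w^\top(F^k-Q_M)(\bar R'^{\,0}-\bar R^0)\big|\le C\big((1-b^4)^k+e^{-cd}\big)\|\Delta\|_F^2.\tag{11}$$

*Step 5: the thresholding errors.* Let $\gamma_j\in(0,\infty]$ be the least distance between distinct points of $\Lambda(z_j)\cup\{x_j\}$. Choose $\kappa_*>0$, depending only on $\delta$ and the law, such that $\mathbb P(\gamma_j\le4\kappa_*)\le\delta$. Let $J=\{j:\max_t\kappa_j^t>\kappa_*\}$. The norm bound on the thresholds gives $|J|\le C_{k,\delta}\tau^2d$.

If $\gamma_j>4\kappa_j^t$ and $|e_j^t|\le\kappa_j^t$, then $s_j^t=0$. Indeed, thresholding then returns $x_j$ when $j\notin M$, and leaves $x_j^t$ unchanged when $j\in M$. Fix $t$ and let $S$ be the support of $s'^{\,t}-s^t$. By (7) and Chebyshev's inequality,
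$$\mathbb P(j\in S)\le2\delta\quad\text{for every }j\notin J.$$

The set $S$ may depend on $w$ in an arbitrary way, so we use fourth moments. Let $W=P_t^\top w$, and let $a_j$ be the squared norm of the $j$th column of $\Delta P_t$. Then
$$a_j\le\|\Delta\|^2/b^2,\qquad\sum_ja_j\le\|\Delta\|_F^2/b^2.$$
Conditionally on $M$, (F2) gives $\mathbb E[W_j^4\mid M]\le Ca_j^2$. Each $a_j$ is a nonnegative polynomial of degree at most $2k$ in the indicators of $M$. Hence (F3) gives $(\mathbb EW_j^4)^{1/2}\le C_k\mathbb Ea_j$. Applying the Cauchy–Schwarz inequality for each $j\notin J$, we obtain
$$\mathbb E\sum_{j\in S}W_j^2\le C_k\sqrt\delta\,\|\Delta\|_F^2+C|J|\,\|\Delta\|^2\le\big(C_k\sqrt\delta+C_{k,\delta}K^{-2}\big)\|\Delta\|_F^2.$$
The last step uses $\Delta/\|\Delta\|_F\in\mathcal A$. Together with (9), this yields
$$\sum_{t=0}^k\mathbb E\big|w^\top P_t(s'^{\,t}-s^t)\big|\le\big(C_k\delta^{1/4}+C_{k,\delta}/K\big)\|\Delta\|_F^2.\tag{12}$$

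*Step 6: conclusion.* We have
$$h'^\top\Delta R'-h^\top\Delta R=w^\top(R'-R)+(h'-H)^\top\Delta(R'-R)+(h'-h)^\top\Delta R.$$
By (5), (9) and the bound on $\|R\|_{L^4}$, the last two terms have expected absolute value at most
$$C_{k,\delta}\tau\sqrt d\,\|\Delta\|\,\|\Delta\|_F\le C_{k,\delta}\|\Delta\|_F^2/K.$$
By (10)–(12), the difference in (b) is therefore at least
$$\big(c_1-C(1-b^4)^k-Ce^{-cd}-C_k\delta^{1/4}-C_{k,\delta}/K\big)\|\Delta\|_F^2.$$
Choose $k$ large, then $\delta$ small, then $K$ large. □

The next lemma solves these estimating equations by the uniform median-of-means method of Lugosi and Mendelson [18].

**Lemma 5.** *Suppose that $\Theta^*\in\mathcal N\cap\mathcal B$, where $\mathcal B$ is a known operator-norm ball of radius at most $C\sqrt{d/m}$. From $m\ge C'd$ observations one can construct $T^+\in\mathcal B$ such that, with probability at least $1-e^{-d}$,*
$$\|T^+-\Theta^*\|_F\le C_1\tau d/\sqrt m.$$

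**Proof.** Let $\ell\asymp d$ be an odd integer with $\ell\ge32(d+\log|\mathcal R|)$. Form $\ell$ blocks of $\lfloor m/\ell\rfloor$ observations. Let $\hat\mu(A,R)$ be the median of the block averages of $h^\top AR$. Put $\lambda=C_2\tau d/\sqrt m$ and $\chi(t)=\min\{1,(2|t|/\lambda-1)_+\}$.

Fix $R$, and let $\zeta_1,\dots,\zeta_\ell$ be the centered block averages of $hR^\top$. For large $C_2$, Lemma 4(a) and Chebyshev's inequality give $\mathbb E\chi(\langle A,\zeta_i\rangle)\le1/8$ for all $A\in\mathcal A$. Symmetrization and contraction give
$$\mathbb E\sup_{A\in\mathcal A}\frac1\ell\sum_i\big[\chi(\langle A,\zeta_i\rangle)-\mathbb E\chi(\langle A,\zeta_i\rangle)\big]\le\frac C\lambda\Big(\frac{\mathbb E\|h\|^2\|R\|^2}m\Big)^{1/2}\le\frac18.$$
By the bounded differences inequality, $\sup_A\ell^{-1}\sum_i\chi(\langle A,\zeta_i\rangle)\le3/8$ except with probability $e^{-\ell/32}$. On that event, fewer than half of the blocks deviate by $\lambda$ or more, for every $A$. A union bound over $R$ shows that, with probability at least $1-e^{-d}$, the matrix $B=\Theta^*$ satisfies
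$$|\hat\mu(A,R)-\mathbb E_B[h^\top AR]|\le\lambda\quad\text{for all }A\in\mathcal A,\ R\in\mathcal R.\tag{13}$$

Let $T^+$ be any $B\in\mathcal N\cap\mathcal B$ satisfying (13), or the center of $\mathcal B$ if there is none. Suppose that $\Delta=T^+-\Theta^*\ne0$. If $\Delta/\|\Delta\|_F\in\mathcal A$, then Lemma 4(b) and (13) give $c\|\Delta\|_F\le2\lambda$. Otherwise $\|\Delta\|_F<K\tau\sqrt d\,\|\Delta\|\le C\tau d/\sqrt m$. □

**Lemma 6.** *Let $d_2=r$, and let $\mathcal I_{jk}(B)$ be the Fisher information in one observation $(z,y)$ about the entry $B_{jk}$ of the coefficient matrix. Then $\mathcal I_{jk}(B)\le\sigma^{-2}$. If $\alpha<\rho$, $B\in\mathbb T_b$ and $\sigma\ge e^{-c_0d}$, then $\mathcal I_{jk}(B)\le C$.*

**Proof.** The score is $\mathcal S=\sigma^{-2}\mathbb E[x_j\epsilon_k\mid z,y]$, where $\epsilon_k$ is the noise in $y_k$. This gives the first bound.

For the second, let $q(t)=\delta^{-1}\cos^2(\pi t/(2\delta))$ on $[-\delta,\delta]$, with $\delta\le1$. This density vanishes at the endpoints and has finite Fisher information. Put
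$$f_\delta(t\mid\mathsf z)=\operatorname*{ess\,inf}_{|u|\le\delta}f(t+u\mid\mathsf z).$$
Then $f_\delta*q\le f$ almost everywhere. By (A2) and monotone convergence, $\mathbb E\int f_\delta\to\rho$ as $\delta\downarrow0$. Fix $\delta$ such that this mass exceeds $\beta$. Splitting off the component $f_\delta*q$ of the conditional law gives a representation
$$\mathsf x=\mathsf x^\circ+\mathsf m\,\omega,\qquad\mathsf m\in\{0,1\},\qquad\mathbb E\mathsf m>\beta,$$
where $\omega\sim q$ is independent of $(\mathsf z,\mathsf x^\circ,\mathsf m)$. Use this representation in every coordinate. Let $M$ be the set of coordinates with $\mathsf m=1$, and let $E=\{|M|\ge\beta d\}$. Then $\mathbb P(E^c)\le e^{-cd}$.

Let $\varphi(z,y)$ be bounded and smooth in $y$, with bounded gradient. Such functions are dense in $L^2$. For small $c_0$,
$$\sigma^{-2}\big|\mathbb E[\mathbf 1_{E^c}\varphi\,x_j\epsilon_k]\big|\le C\sigma^{-1}e^{-cd}\|\varphi\|_{L^2}\le C\|\varphi\|_{L^2}.$$
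On $E$, (R3) provides a vector $a=a(M)$, supported on $M$, such that $\|a\|\le1/b$ and $B^\top a$ is the $k$th basis vector. Thus $\partial\varphi/\partial y_k=\sum_la_l\,\partial\varphi/\partial\omega_l$. Integrating by parts, first in $\epsilon_k$ and then in the $\omega_l$, gives
$$\sigma^{-2}\mathbb E[\mathbf 1_E\varphi\,x_j\epsilon_k]=\mathbb E\Big[\mathbf 1_Ex_j\frac{\partial\varphi}{\partial y_k}\Big]=-\mathbb E\Big[\mathbf 1_E\varphi\Big(a_j+x_j\sum_la_l\frac{q'}q(\omega_l)\Big)\Big].$$
The variables $(q'/q)(\omega_l)$ are i.i.d., centered, square integrable and independent of $(M,x^\circ)$. Also $|x_j-x_j^\circ|\le1$. The factor multiplying $\varphi$ therefore has $L^2$ norm at most $C$. We conclude that $|\mathbb E[\varphi\mathcal S]|\le C\|\varphi\|_{L^2}$, which proves the claim. □

**Theorem 1.** *Assume (A1)–(A3), and fix $\alpha\in(0,1)$ and $0<b\le b_0$. Let $e^{-c_0d_1}\le\sigma\le1$ and $n\ge C(d_1+d_2)$.*

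*(i) If $\alpha>\rho$ and $n\ge Cd_1\log(1/\sigma)$, then*
$$\mathcal M(\mathbb T_b)\asymp\frac{\sigma^2r(d_1+d_2)}n.$$

*(ii) If $\alpha<\rho$, then*
$$\mathcal M(\mathbb T_b)\asymp\frac{rd_1}n+\frac{\sigma^2rd_2}n.$$

*The implied constants do not depend on $n,d_1,d_2$ or $\sigma$. The upper bounds hold with probability at least $1-e^{-cd_1}$. The lower bounds hold even on the rank-$r$ matrices within operator distance $3\sqrt{(d_1+d_2)/n}$ of any $UV^\top\in\mathbb T_{2b_0}$ with $U\in\mathbb V_{d_1,r}$ and $V\in\mathbb V_{d_2,r}$.*

**Proof.** *Upper bounds.* Divide the sample into four equal parts, and compute $\hat V$ from the first. The remaining rows of $Y\hat V$ follow (1) with $r$ responses and coefficient matrix $B^*=\Theta^*\hat V$. By Lemma 3(a) and (3), $B^*\in\mathbb T_{b/2}$, and every $\hat B$ satisfies
$$\|\hat B\hat V^\top-\Theta^*\|_F^2\le\|\hat B-B^*\|_F^2+C\sigma^2r(d+d_2)/n.\tag{14}$$
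From the second part, Lemma 3(b) gives $\tilde B$ with $\|\tilde B-B^*\|\le C\sqrt{d/n}$. Taking $\hat B=\tilde B$ proves the upper bound in (ii).

For (i), let $\mathcal B$ be the operator-norm ball of this radius about $\tilde B$. It contains $B^*$ and is contained in $\mathbb T_{b/4}$. We apply Lemma 5 repeatedly, with $b/4$ in place of $b$, starting from $T=\tilde B$ and $\tau=1$. Each application uses a fresh batch of $m\asymp d$ observations from the third part, with $C_1\sqrt{d/m}\le1/2$. It turns the bound $\|T-B^*\|_F\le\tau\sqrt d$ into the same bound with $\tau/2$.

After $\lfloor\log_2(1/\sigma)\rfloor$ batches, the bound holds with $\tau\in[\sigma,2\sigma)$. A last application, using the whole fourth part, gives
$$\|\hat B-B^*\|_F^2\le C\sigma^2d^2/n\le C\sigma^2rd/n.$$
There are $O(d)$ applications, so the total failure probability is at most $e^{-cd}$. Now use (14).

*Lower bounds.* We use the integration by parts behind the van Trees inequality [19]. Consider the two priors
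$$\Theta^*=(U+s\Xi)V^\top,\ \ \Xi\in\mathbb R^{d\times r},\qquad\text{and}\qquad\Theta^*=U(V+s\Xi)^\top,\ \ \Xi\in\mathbb R^{d_2\times r}.$$
Here $\Xi$ is standard Gaussian and $s\le n^{-1/2}$. Let $\nu$ be the number of entries of $\Xi$. Except with probability $e^{-d/2}$, we have $s\|\Xi\|\le3\sqrt{(d+d_2)/n}$, and then $\Theta^*\in\mathbb T_{b_0}$ by (3).

Let $\bar{\mathcal I}\ge1$ bound the prior mean of the Fisher information in one observation about each entry of $s\Xi$. For both priors we may take $\bar{\mathcal I}=\sigma^{-2}$, which is the information when $X$ is observed. For the first prior, $(Z,YV)$ is sufficient. So if $\alpha<\rho$, Lemma 6 bounds the prior mean by $C+e^{-d/2}\sigma^{-2}$, and we may take $\bar{\mathcal I}$ to be a constant. Set $s=(100n\bar{\mathcal I})^{-1/2}$.

Let $\hat\Xi$ be any statistic with $\|\hat\Xi\|_F\le1$, and let $\mathcal S_{jk}$ be the score of the full sample for $s\Xi_{jk}$. Gaussian integration by parts and the Cauchy–Schwarz inequality give
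$$\mathbb E\langle\hat\Xi,\Xi\rangle=s\sum_{j,k}\mathbb E[\hat\Xi_{jk}\mathcal S_{jk}]\le s\sqrt{\nu n\bar{\mathcal I}}=0.1\sqrt\nu.\tag{15}$$

Suppose that some estimator had Frobenius error at most $s\sqrt\nu/20$ with probability at least $3/4$ throughout the stated neighborhood. Projecting it onto the support of the prior would give $\tilde\Xi$ with $\|\tilde\Xi-\Xi\|_F\le\sqrt\nu/20$ with probability at least $0.7$. Put $\hat\Xi=\tilde\Xi/\|\tilde\Xi\|_F$, with $0/0=0$. Then $\langle\hat\Xi,\Xi\rangle\ge\|\Xi\|_F-0.1\sqrt\nu$ on this event, and $\langle\hat\Xi,\Xi\rangle\ge-\|\Xi\|_F$ always. Since $\mathbb E\big|\|\Xi\|_F-\sqrt\nu\big|\le\sqrt2$, we would obtain
$$\mathbb E\langle\hat\Xi,\Xi\rangle\ge0.3\sqrt\nu-\sqrt2,$$
contradicting (15). Hence $\mathcal M(\mathbb T_b)\ge c\nu/(n\bar{\mathcal I})$. Taking the larger of the bounds from the two priors completes the proof. □

**Remark 1.** (i) For fixed $\sigma$, both rates have the order stated in [9]. However, additive Gaussian errors have $\rho=1$ and always fall under part (ii). When $d_2\asymp d_1$, they multiply the sample size needed for high accuracy by a factor of order $\sigma^{-2}$. For discrete covariates, such as misclassified genotypes, this factor stays bounded for every $\alpha>0$.

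(ii) Part (i) needs some form of general position when $\rho>0$. Take a block-diagonal matrix with one identity block and one generic orthonormal block whose dimensions are of order $d$ and whose aspect ratio is below $\rho$. Part (ii), applied to the second block, gives a lower bound of order $rd_1/n$ near this matrix.

The estimator in Theorem 1(i) uses the law of the covariates and is not computationally efficient. For missing covariates, both drawbacks and the factor $\log(1/\sigma)$ can be removed.

**Theorem 2.** *Let the rows of $X$ be i.i.d. $N(0,\Sigma_x)$, where $\Sigma_x$ is unknown and has eigenvalues in $[b,1/b]$. Let each entry be missing with known probability $\rho$, independently of everything else, and fix $\rho<\beta<\alpha$. Suppose that $\Theta^*$ has rank $r$, has nonzero singular values in $[b,1/b]$ and satisfies (R1). Let $0\le\sigma\le1$, $n\ge C(d_1+d_2)$ and $0<t<1$. An algorithm using $\operatorname{poly}(n)\log(2/t)$ arithmetic operations and singular value decompositions returns $\hat\Theta$ with*
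$$\|\hat\Theta-\Theta^*\|_F^2\le C\frac{\sigma^2r(d_1+d_2)}n+t$$
*with probability at least $1-e^{-cd_1}$.*

**Proof.** The proof of Lemma 3(a) applies to this design. By sample splitting and (14), we may therefore assume $d_2=r$.

*The algorithm.* Let $\tilde Z$ be the zero-filled design divided by $1-\rho$, and put $\Gamma=\tilde Z^\top\tilde Z/n$. As in [2], $\Gamma-\rho\operatorname{diag}\Gamma$ and $\tilde Z^\top Y/n$ are unbiased for $\Sigma_x$ and $\Sigma_x\Theta^*$. By (F1), $\Theta^*$ lies in the operator-norm ball $\mathcal B$ of radius $\delta=C\sqrt{d/n}$ about
$$\tilde\Theta=(\Gamma-\rho\operatorname{diag}\Gamma)^{-1}\tilde Z^\top Y/n.$$
If $\sigma$ exceeds a small constant, return $\tilde\Theta$. We may thus assume that both $\sigma$ and $\delta$ are small.

Let $M_i$ be the set of missing entries in row $i$. All sums below run over the rows with $|M_i|\le\beta d$. For $T\in\mathcal B$, obtain $\hat x_i(T)$ by filling in the missing entries so as to minimize the norm of $R_i(T)=y_i-T^\top\hat x_i(T)$. Define
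$$G(T)=\frac1n\sum_i\hat x_i(T)R_i(T)^\top.$$
Starting from $\tilde\Theta$, repeatedly replace $T$ by the Frobenius projection of $T+\gamma G(T)$ onto $\mathcal B$, where $\gamma=c_2/d$. The projection is computed by clipping singular values. Similar imputation steps are used in subspace tracking [20].

*Curvature.* Let $Q_i(T)$ project onto $\ker T_{M_i}$, and write $Q_i=Q_i(\Theta^*)$. We claim that, with probability at least $1-e^{-cd}$,
$$\frac1n\sum_i\|Q_i\Delta^\top x_i\|^2\ge c\|\Delta\|_F^2\quad\text{for all }\Delta.\tag{16}$$
Replacing $\Delta$ by $\Sigma_x^{1/2}\Delta$ reduces this to $\Sigma_x=I$. Lemma 2, Hoeffding's inequality and a net argument give $n^{-1}\sum_iQ_i\succeq cI$. It remains to bound $\mathcal H=\sum_i(x_ix_i^\top-I)\otimes Q_i$ conditionally on the sets $M_i$.

Let $x_i'$ be independent copies of the $x_i$. The vectors $g_i=(x_i+x_i')/\sqrt2$ and $g_i'=(x_i-x_i')/\sqrt2$ are independent standard Gaussians, and
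$$x_ix_i^\top-x_i'x_i'^\top=g_ig_i'^\top+g_i'g_i^\top.$$
By Jensen's inequality, $\|\mathcal H\|_{L^{2d}}\le2\|S\|_{L^{2d}}$, where $S=\sum_ig_ig_i'^\top\otimes Q_i$.

We compare trace moments with the scalar case, in the manner of [21]. Each term in the expansion of $\mathbb E\operatorname{tr}(SS^\top)^d$ is a nonnegative Gaussian moment times the trace of a product of projectors. That trace has absolute value at most $r$. With $S_0=\sum_ig_ig_i'^\top$, we get
$$\mathbb E\|S\|^{2d}\le r\,\mathbb E\operatorname{tr}(S_0S_0^\top)^d\le rd\,(C\sqrt{nd})^{2d}.$$
The last step holds because $S_0$ has the law of $(\sum_ig_ig_i^\top)^{1/2}$ times an independent $d\times d$ Gaussian matrix. Markov's inequality gives $\|\mathcal H\|\le C\sqrt{nd}$ except with probability $e^{-d}$. This proves (16).

*Contraction.* Write $\bar x_i=\hat x_i(\Theta^*)=x_i+u_i$ and $\bar R_i=R_i(\Theta^*)=Q_i\epsilon_i$. Given the sets $M_i$, the vector $u_i$ is a bounded linear function of $(I-Q_i)\epsilon_i$. Hence $\bar x_i$ and $\bar R_i$ are independent centered Gaussians. By (F1), with probability at least $1-e^{-cd}$,
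$$\|G(\Theta^*)\|_F\le C\sigma\sqrt{rd/n},$$
and the matrices with rows $x_i$, $u_i$ and $\bar R_i$ have norms at most $C\sqrt n$, $C\sigma\sqrt n$ and $C\sigma\sqrt n$, respectively. The rest of the argument is deterministic.

For $T\in\mathcal B$, put $\Delta=\Theta^*-T$, $a_i=\hat x_i(T)-\bar x_i$ and $w_i=R_i(T)-\bar R_i$. The vector $a_i$ is supported on $M_i$, and the normal equations give
$$(a_i)_{M_i}=(T_{M_i}T_{M_i}^\top)^{-1}T_{M_i}(\Delta^\top\bar x_i+\bar R_i),\qquad w_i=Q_i(T)\Delta^\top\bar x_i-(I-Q_i(T))\bar R_i.$$
By (R1), the inverse is bounded and $\|Q_i(T)-Q_i\|\le C\delta$. Also $T_{M_i}\bar R_i=-\Delta_{M_i}\bar R_i$. The three norm bounds therefore imply
$$\frac1n\sum_i(\|a_i\|^2+\|w_i\|^2)\le C\|\Delta\|_F^2,\qquad\frac1n\sum_i\|w_i-Q_i\Delta^\top x_i\|^2\le C(\delta+\sigma)^2\|\Delta\|_F^2.$$
Now consider
$$E=G(T)-G(\Theta^*)=\frac1n\sum_i\big[(x_i+u_i+a_i)w_i^\top+a_i\bar R_i^\top\big].$$
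The Cauchy–Schwarz inequality, the bound $\|\Delta\|\le2\delta$ and (16) give
$$\langle\Delta,E\rangle\ge\frac1n\sum_i\|Q_i\Delta^\top x_i\|^2-C(\delta+\sigma)\|\Delta\|_F^2\ge c\|\Delta\|_F^2,$$
$$\|E\|_F\le C\|\Delta\|_F+C\|\Delta\|_F^2\le C\sqrt d\,\|\Delta\|_F.$$
For small $c_2$, it follows that $\|\Delta-\gamma E\|_F\le(1-c\gamma)\|\Delta\|_F$. Projection onto $\mathcal B$ cannot increase the distance to $\Theta^*$. So each iteration leaves an error of at most
$$(1-c\gamma)\|\Delta\|_F+\gamma\|G(\Theta^*)\|_F.$$
After $Cd\log(2d/t)$ iterations, the squared error is at most $C\sigma^2rd/n+t$. □

## 4. Conclusion

For coefficient matrices in general position, entrywise measurement error changes the minimax rate by only a constant factor when the rank per covariate exceeds $\rho$. Below that threshold, it adds a term of order $rd_1/n$ that does not decrease with the response noise. One criterion thus covers continuous errors, missingness, censoring, contamination and misclassification.

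Our results do not cover the critical case $\alpha=\rho$ or ranks $r=o(d_1)$, and they do not track the constants as $\alpha$ approaches $\rho$. We do not know whether the factor $\log(1/\sigma)$ in Theorem 1(i) is necessary. It also remains open whether the threshold can be reached in polynomial time when the corrupted entries are not marked.

## References

1. Negahban, S.; Wainwright, M.J. Estimation of (near) low-rank matrices with noise and high-dimensional scaling. *Ann. Stat.* **2011**, *39*, 1069–1097.
2. Loh, P.L.; Wainwright, M.J. High-dimensional regression with noisy and missing data: Provable guarantees with nonconvexity. *Ann. Stat.* **2012**, *40*, 1637–1664.
3. Loh, P.L.; Wainwright, M.J. Corrupted and missing predictors: Minimax bounds for high-dimensional linear regression. *Proc. IEEE ISIT* **2012**, 2601–2605.
4. Belloni, A.; Rosenbaum, M.; Tsybakov, A.B. Linear and conic programming estimators in high dimensional errors-in-variables models. *J. R. Stat. Soc. B* **2017**, *79*, 939–956.
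5. Wang, Y.; Wang, J.; Balakrishnan, S.; Singh, A. Rate optimal estimation and confidence intervals for high-dimensional regression with missing covariates. *J. Multivar. Anal.* **2019**, *174*.
6. Dang, H.; Patil, P.; Rinaldo, A. High-dimensional prediction with covariate measurement error: Minimax rates and spectral instance optimality. arXiv:2612.42617.
7. Li, X.; Wu, D. Low-rank matrix estimation in multi-response regression with measurement errors: Statistical and computational guarantees. arXiv:2012.05432.
8. Wu, J.; Zheng, Z.; Li, Y.; Zhang, Y. Scalable interpretable learning for multi-response error-in-variables regression. arXiv:2005.04914.
9. Li, X.; Wu, D. Minimax lower bounds for high-dimensional multi-response errors-in-variables regression. *Preprints* **2022**, doi:10.20944/preprints202210.0169.v1.
10. Wu, Y.; Verdú, S. Optimal phase transitions in compressed sensing. *IEEE Trans. Inform. Theory* **2012**, *58*, 6241–6263.
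11. Krzakala, F.; Mézard, M.; Zdeborová, L. Phase diagram and approximate message passing for blind calibration and dictionary learning. arXiv:1301.5898.
12. Kabashima, Y.; Krzakala, F.; Mézard, M.; Sakata, A.; Zdeborová, L. Phase transitions and sample complexity in Bayes-optimal matrix factorization. arXiv:1402.1298.
13. Behr, M.; Munk, A. Minimax estimation in linear models with unknown design over finite alphabets. arXiv:1711.04145.
14. Slawski, M.; Ben-David, E.; Li, P. A two-stage approach to multivariate linear regression with sparsely mismatched data. arXiv:1907.07148.
15. Pimentel-Alarcón, D.L.; Boston, N.; Nowak, R.D. A characterization of deterministic sampling patterns for low-rank matrix completion. arXiv:1503.02596.
16. Vershynin, R. *High-Dimensional Probability*; Cambridge University Press, 2018.
17. O'Donnell, R. *Analysis of Boolean Functions*; Cambridge University Press, 2014.
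18. Lugosi, G.; Mendelson, S. Near-optimal mean estimators with respect to general norms. *Probab. Theory Relat. Fields* **2019**, *175*, 957–973.
19. Gill, R.D.; Levit, B.Y. Applications of the van Trees inequality: A Bayesian Cramér–Rao bound. *Bernoulli* **1995**, *1*, 59–79.
20. Balzano, L.; Nowak, R.; Recht, B. Online identification and tracking of subspaces from highly incomplete information. *Proc. Allerton Conference* **2010**.
21. Haagerup, U.; Thorbjørnsen, S. Random matrices and K-theory for exact C\*-algebras. *Doc. Math.* **1999**, *4*, 341–450.
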